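# The Pandora's Box Problem with Sequential Inspections Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pandora's box problem with sequential inspections (PSI) of Aouad, Ji, and Shaposhnik, a searcher may screen a box before paying to open it. We show that this option lets the problem reproduce every finite stochastic dynamic program, even when prizes take two values and each box has at most two types. With probability arbitrarily close to one, optimal search follows an optimal strategy of the program. The two optimal values agree up to an additive constant and an arbitrarily small error, also when the program controls access to a further box. In particular, the best way to open a box can be an arbitrary function of the screening results of other boxes.

We then determine which box-by-box rules are valid. For boxes given as finite inspection trees, the worst-case loss from replacing one box by another is the same against binary two-type rivals as against arbitrary rivals. It is the value of a linear program of size polynomial in the trees. For a finitely supported PSI box, we obtain necessary and sufficient conditions for discarding each opening mode against all rivals, and for using it immediately against all rivals whose thresholds obey a given bound. Contrary to a lemma in the original paper, screening a box can be uniquely optimal when its full-opening threshold exceeds its screening threshold.

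*Key words:* Pandora's box problem, bandit superprocesses, dynamic programming, comparison of experiments

## 1. Introduction

Weitzman (1979) solved sequential search one alternative at a time. Each box receives a threshold computed from its own data, and comparing thresholds gives an optimal policy. Aouad, Ji, and Shaposhnik (2025), henceforth AJS, add a common feature of real searches. Before *fully opening* a box, Pandora may *partially open* it and observe a signal about its prize. An employer, for example, may hold a remote interview before inviting a candidate on site.

AJS ask how the two inspections should be prioritized and whether thresholds still describe optimal search. They give sufficient conditions for each opening mode, and these cover most states in their experiments. They solve the case of identical boxes with binary prizes and two types. They also prove NP-hardness, but the optimal policies of their hard instances are simple: fix an opening mode for each box and follow the thresholds.

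Two questions remain. How complicated can optimal search be? And exactly which decisions about a box can be made without knowing its rivals in detail?

We show that optimal search is as complicated as finite stochastic dynamic programming in general. This already happens in the class that AJS solve, once the boxes need not be identical. The result also settles the second question. Any sequential decision problem that exposes a flaw in a box-by-box rule can be built from these elementary boxes, so the valid rules can be identified by duality.

### 1.1 Results and contributions

Let PSI-B2 denote the collections of PSI boxes that have at most two types each and prizes in a common set $\{0,H\}$. All distributions in this paper have finite support.

*Universality.* Every finite stochastic dynamic program is reproduced by a PSI-B2 collection (Theorem 1). Random events become screening results, and decisions become choices between partial and full opening. The construction preserves optimal decisions with probability $1-\varepsilon$, and values up to a constant and an error $\varepsilon$. It also preserves the program's interaction with an additional box.

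*Exact worst-case loss.* For two boxes given as finite inspection trees, a linear program computes the largest loss from replacing one by the other (Theorem 2). PSI-B2 rivals approach this worst case. Hence each inspection either can be deleted in every search problem, or is needed by every optimal policy against some PSI-B2 rivals. One can decide which in time polynomial in the tree.

*Necessary and sufficient opening rules.* Theorem 3 turns the sufficient conditions of AJS into exact ones, given the box, the best prize so far, and a bound on the other thresholds. Their requirement that the types of a box be well classified is unnecessary. Their claim that screening is dominated whenever the full-opening threshold is the larger one is false in general (Example 1). The correct criterion is a critical screening fee, which we find in closed form for a perfect screen of a binary prize.

### 1.2 Related Work

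*Pandora's box and its variants.* Search with nonobligatory inspection (Doval 2018) is NP-hard, yet its optimal policies have a concise description (Fu, Li, and Liu 2023; Beyhaghi and Cai 2023). NP-hardness therefore does not exclude a structure theorem. The reductions of Fu et al. and AJS encode a subset-sum condition in products of failure probabilities. We borrow that idea. Our construction adds random events, deadlines for decisions, control over when information arrives, and control over access to another box.

*Bandit superprocesses.* Whittle (1980) showed that an index policy is optimal if every arm has a control that is optimal against all retirement rewards; see also Glazebrook (1982) and Brown and Smith (2013). Chawla, Christou, Harlev, and Scully (2024, Appendix C) show that an action that is never optimal against a fixed outside option can be optimal against another arm. Example 1 exhibits their phenomenon within PSI. That paper, Scully and Doval (2024), and Chawla, Christou, and Dang (2025) bound the relative loss from fixing local controls in advance. We compute the exact additive loss from modifying one box.

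*Comparison of experiments.* The duality argument in Theorem 2 follows Blackwell (1953) and Le Cam (1964). Greenshtein (1996) and Renou and Venel (2024) compare sequential experiments. Deng, van Glabbeek, Hennessy, and Morgan (2008) relate testing to simulation for probabilistic processes. Those theories allow a rich class of test problems. Here the test must be a search among elementary independent boxes, and Theorem 1 supplies it. Our linear program uses the sequence-form idea of Koller, Megiddo, and von Stengel (1996).

## 2. Problem Formulation

### 2.1 Boxes and thresholds

A *box* is a finite rooted tree of states. Each state $s$ has a prize $v(s)\ge 0$ and a possibly empty set $I(s)$ of inspections. Inspection $b\in I(s)$ costs $c(b)\ge0$ and moves the box to a child $s'$ with probability $\Pr[s'\mid b]>0$. Different inspections have different children, and different boxes evolve independently.

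Pandora inspects adaptively. She ends the search by selecting one box at its current prize or by taking an outside option $y\ge0$. We write $J(E;y)$ for her optimal expected prize minus costs with the collection $E$, and $J(E)=J(E;0)$. Policies are deterministic. Replacing each prize $v$ by $(v-y)^+$ reduces the problem to $y=0$.

A *PSI box* has a prize $V\ge0$, a type $T$, and fees $c^F,c^P$. P-opening costs $c^P$ and reveals $T$. F-opening costs $c^F$ and reveals $V$. It is *direct* if the box was not P-opened first. The box has prize zero until it is F-opened. The gains of the two opening modes over an outside option $u$ are

$$F(u)=\mathbb E(V-u)^+-c^F,\qquad P(u)=\mathbb E\Big[\big(\mathbb E[(V-u)^+\mid T]-c^F\big)^+\Big]-c^P .$$

The functions $F$, $P$, and $F-P$ are nonincreasing. Their zeros are the thresholds $\sigma^F$, $\sigma^P$, and $\sigma^{F/P}$ of AJS.

### 2.2 Programs

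A *program* $\Pi$ sets bits $x_1,\dots,x_n$ in order. A *chance bit* equals 1 independently with probability $\beta_j\in(0,1)$. A *decision bit* is chosen by Pandora, who has seen the earlier bits. The program has a reward function $R:\{0,1\}^n\to\mathbb R$ and a blocking function $\chi:\{0,1\}^n\to\{0,1\}$.

Pandora also holds a *focal box* $A$, which she may inspect at any time. She must complete the program. She then receives $R(x)$ and may select $A$ if $\chi(x)=0$. Let $W(A,\Pi)$ be her optimal expected payoff. A focal box with one state and prize zero leaves the program on its own.

Every finite tree of chance and decision nodes is a program. Make the tree binary, list its internal nodes with parents first, and give each node a bit. Let $R$ and $\chi$ depend on the leaf reached. Bits off the realized path have no effect and reveal nothing about later chance bits. Programs thus include all finite-horizon Markov decision processes with finitely many states and actions.

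The *size* of $\Pi$ is the least number of gates in a NAND circuit on $x_1,\dots,x_n$ such that every input is used, one gate outputs $\chi$, and $R$ is a linear combination of gate outputs. Such a circuit exists, since one can compute the indicator of each point of $\{0,1\}^n$.

### 2.3 An illustrative example

**Example 1.** Let $y=0$, and let $T=V$ in both boxes.

- Box 1 contains 120 or 0 with equal probabilities. Its fees are $c^F=30$ and $c^P=18$, so $\sigma^F=60>54=\sigma^P$.
- Box 2 contains 300 with probability $1/3$ and 120 otherwise. Its fees are $c^F=120$ and $c^P=20$.

Box 1 alone is worth 30. Box 2 with an outside option $u\le120$ is worth $\max\{u,\,60,\,40+2u/3\}$. A successful screen of box 1 acts as an outside option of 90. The first actions therefore have these values:

| First action | Optimal profit after choosing it |
|---|---|
| P-open box 1 | $-18+\frac12\cdot100+\frac12\cdot60=62$ |
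| F-open box 1 | $-30+\frac12\cdot120+\frac12\cdot60=60$ |
| P-open box 2 | $-20+\frac13\cdot180+\frac23\cdot30=60$ |
| F-open box 2 | $-120+180=60$ |

P-opening box 1 is uniquely optimal, because it tells Pandora how to open box 2. This contradicts a lemma in the proof of Theorem 2 of AJS, which states that P-opening is dominated when $\sigma^F>\sigma^P$. Their theorem uses the lemma only for the box with the largest threshold, and it remains true.

## 3. Universality of Sequential Inspection

**Theorem 1.** *Let $\Pi$ be a program with $n$ bits and size $L$, let $\mathcal A$ be a finite family of boxes, and let $\varepsilon>0$. There are a PSI-B2 collection $E$ of $O(n+L)$ boxes, including a designated box for each bit, and a constant $C$ such that the following hold for every $A\in\mathcal A$.*

1. *$|J(E\cup\{A\})-C-W(A,\Pi)|\le\varepsilon$.*
2. *The box of chance bit $j$ has a bad type with probability $\beta_j$. Identify this event with $x_j=1$. For every optimal policy for $E\cup\{A\}$, there is an optimal strategy for $(A,\Pi)$ that the policy follows with probability at least $1-\varepsilon$, in the following sense. The policy P-opens the boxes of the chance bits and of the decision bits that the strategy sets to 0. It directly F-opens the boxes of the decision bits that the strategy sets to 1.*

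The proof, in Appendix A, uses three kinds of boxes. *Clocks* have very high thresholds and are opened in a fixed order, which divides the search into stages. A *switch* must either be screened in its own stage or be kept for direct opening at the end, so it records an irreversible decision. A *coin* reveals a random bit when screened.

The boxes kept for the end compete with one another. This competition creates a quadratic penalty that enforces one subset-sum equation, which encodes the circuit. The last switch almost surely yields a prize if opened directly, and so it controls access to the focal box.

**Corollary 1.** *Let $\phi:\{\text{good},\text{bad}\}^n\to\{F,P\}$ be any function and let $\varepsilon>0$. There is a PSI-B2 instance with $n$ boxes of equally likely types, and a further designated box, with the following property. With probability at least $1-\varepsilon$, every optimal policy screens the $n$ boxes and first opens the designated box in the mode $\phi(T_1,\dots,T_n)$.*

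*Proof.* Apply Theorem 1 to $n$ fair chance bits followed by one decision bit, with reward 1 exactly when the decision agrees with $\phi$. ∎

For example, in an instance with $O(n)$ boxes, the decision to screen a candidate can depend on the parity of the number of good results among $n$ earlier screens. In contrast, for identical PSI-B2 boxes the optimal mode is determined by a cutoff on the number of closed boxes (AJS, Theorem 4).

The constant $C$ and the prize $H$ are large. Theorem 1 concerns optimal decisions and differences in value, and it gives no bound on multiplicative approximation.

## 4. Rules That Hold in Every Instance

### 4.1 Comparing two boxes

Take $y=0$, and suppose that a box $A'$ is replaced by a box $A$. A *user* of $A'$ is a rule that, at each state, requests an inspection, selects the box, or quits. Its payoff is the expected prize selected minus the inspection costs.

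A *responder* serves the user while holding $A$ instead. When an inspection of $A'$ is requested, it may inspect $A$ any number of times and must then report an outcome of the requested inspection. When selection is requested, it may inspect $A$ further and then selects $A$. It may randomize.

An *emulator* is a responder whose reports have the law prescribed by $A'$, conditional on the earlier reports. Its *regret* against a user is the user's payoff from the real $A'$ minus the emulator's payoff from $A$. Define

$$\Delta(A,A')=\min_{\text{emulators}}\ \max_{\text{users}}\ \text{regret}.$$

**Theorem 2.** *For any two boxes $A$ and $A'$,*

$$\sup_{E\in\text{PSI-B2}}\big[J(E\cup\{A'\})-J(E\cup\{A\})\big]=\sup_{E}\big[J(E\cup\{A'\})-J(E\cup\{A\})\big]=\Delta(A,A'),$$

*where the second supremum is over all finite collections of boxes. Moreover, $\Delta(A,A')$ is the value of a linear program of size polynomial in the two trees.*

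The proof is in Appendix B.1. Taking $A$ to be $A'$ with one inspection removed gives the next statement.

**Corollary 2.** *For each inspection of a box, exactly one of the following holds. Either deleting it never lowers the optimal profit, or there are PSI-B2 rivals against which every optimal policy uses it with positive probability. For rational data, one can decide which in time polynomial in the description of the tree.*

### 4.2 Necessary and sufficient conditions for F-opening and P-opening

Call a collection $E$ *capped by $z$* if $J(E;z)=z$. For PSI boxes, this means that no opening threshold exceeds $z$ (AJS, Theorem 1).

Fix a closed PSI box and an outside option $y$, and replace its prize by $(V-y)^+$. Its *critical screening fee* is $c^*=\Delta(A,A')$, where $A$ allows only direct F-opening and $A'$ also allows free P-opening.

**Theorem 3.** *Consider a closed PSI box, an outside option $y$, and a number $z\ge y$. Each statement holds whether the rivals range over PSI-B2 or over all finite collections of boxes.*

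1. *Immediate F-opening is optimal against all rivals capped by $z$ if and only if $F(z)\ge\max\{0,P(z)\}$.*
2. *Immediate P-opening is optimal against all rivals capped by $z$ if and only if $P(y)\ge F(y)$ and $P(z)\ge0$.*
3. *The worst-case loss from forbidding direct F-opening is $\big(F(y)-P(y)^+\big)^+$.*
4. *The worst-case loss from forbidding P-opening is $(c^*-c^P)^+$.*

The proof is in Appendix B.2. When the thresholds are unique, the first condition reads $z\le\min\{\sigma^F,\sigma^{F/P}\}$. It can hold even when the largest threshold is a P-threshold. The second reads $\sigma^{F/P}\le y\le z\le\sigma^P$ and has no condition on individual types. These contain Theorems 2 and 3 of AJS.

Parts 3 and 4 differ in an important way. The option to skip the screen is most valuable when there are no rivals. The screen itself can gain value from rivals, because it guides their inspection.

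**Proposition 1.** *Let $y=0$ and $T=V$, where $V=H$ with probability $p\in(0,1)$ and $V=0$ otherwise. If $0<c^F<pH$, then*

$$\frac1{c^*}=\frac1{c^F}+\frac1{(1-p)H}.$$

The proof is in Appendix B.3. For this box, $\sigma^F\ge\sigma^P$ holds as soon as $c^P\ge(1-p)c^F$. The critical fee is larger by the factor $H/(c^F+(1-p)H)$, which exceeds one and is unbounded. Box 1 of Example 1 has $c^*=20$, so that example attains the worst-case loss of 2.

## 5. Conclusions and Future Directions

One optional screen per box is enough to express finite stochastic dynamic programming. As a result, a simplification of a box that is harmless against all binary two-type rivals is harmless against all rivals, and such simplifications can be recognized by linear programming.

Our instances use weak signals and widely separated scales. It would be useful to know how much structure returns when these features are bounded. It is also open whether a comparable construction exists with identical boxes and many types.

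## Appendix A. Proof of Theorem 1

### A.1 Encoding the program by one equation

For each chance bit $j$, introduce a new index $j'$.

**Lemma 1.** *There are $m=n+2L$, positive integers $w_i$ for $i\in\mathcal I=\{1,\dots,m\}\cup\{j'\}$, an integer $S^*$, and reals $\lambda_1,\dots,\lambda_m$ with the following property. For $x\in\{0,1\}^{\mathcal I}$, let $S=\sum_{i\in\mathcal I}w_ix_i$. Then $S=S^*$ if and only if $x_{j'}=1-x_j$ for every chance bit $j$ and $(x_{n+1},\dots,x_m)$ takes one specific value determined by $(x_1,\dots,x_n)$. In that case,*

$$\sum_{j\le m}\lambda_jx_j=R(x_1,\dots,x_n),\qquad x_m=\chi(x_1,\dots,x_n).$$

*Proof.* For each gate with inputs $x_a,x_b$, introduce bits $x_c,x_d$ and the equation $x_a+x_b+2x_c+x_d=3$. It has a unique solution $(x_c,x_d)$, and $x_c$ is the NAND of the inputs. Number the new bits so that the output $\chi$ comes last. Add the equations $x_j+x_{j'}=1$.

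Multiply the $\ell$-th equation by $6^\ell$ and sum. Each left side is at most 5, so the sum is equivalent to the system. Every bit occurs in some equation, so every weight is positive. The $\lambda_j$ express $R$ in terms of gate outputs. ∎

### A.2 The instance

We specify a box by a number $p\in(0,1)$, the probability of its good type $G$, two real *gains* $r_G,r_B$, and its fee $c^P$. Set

$$c^F=pH,\qquad \Pr[V=H\mid T=t]=p+r_t/H .$$

Then $\mathbb E[V-c^F\mid T=t]=r_t$.

There are six positive parameters, chosen in this order: $\theta$ small, $\kappa$ large, $\Lambda$ large, $\alpha$ small, $\delta$ small, and $H$ large. For $k\le m$, put $\tau_k=3(m-k)+1$. Define

$$\Gamma_k=(1-\theta)^{k-1},\quad \Gamma=\Gamma_{m+1},\qquad C_{m+1}=0,\quad C_k=\theta\tau_k+(1-\theta)C_{k+1}.$$

For $j\le m$ and $k\le m+1$, let

$$u_j(k)=\Gamma_l(\tau_j+2-C_l)-\Gamma_k,\qquad l=\max\{j,k\}.$$

This is strictly increasing for $k\le j$. For $j\le k\le m$,

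$$u_j(k)-u_j(k+1)=\theta\,\Gamma_k(\tau_j+1-\tau_k)>0,$$

and $u_j(m+1)=\Gamma(\tau_j+1)>0$. Thus $u_j$ has a unique maximum at $k=j$, with $0<u_j(j)\le\tau_j+1$. Take $\theta$ small enough that

$$\Gamma(\tau_j+2)>\tau_j+1\quad\text{for all }j.\tag{1}$$

Finally, set

$$\bar r_i=\frac{2\Lambda w_i}{\alpha},\qquad \mu_j=\lambda_j+2\Lambda S^*w_j-\Lambda w_j^2,\qquad D_j=\frac{\Gamma(\bar r_j-\mu_j)}{u_j(j)},$$

and let $p_i=\alpha w_i$ for $i\ne m$ and $p_m=1-\theta$. The collection $E$ consists of the following boxes.

| Box | $p$ | $\Pr[G]$ | $r_G$ | $r_B$ | $c^P$ |
|---|---|---|---|---|---|
| Clock $k\le m$ | $\theta$ | $1$ | $\theta\tau_k/\delta$ | none | $1$ |
| Switch $j\le m$ | $p_j$ | $\delta D_j/p_j$ | $p_j(\tau_j+2)/\delta$ | such that $\mathbb E\,r_T=\bar r_j$ | $D_j$ |
| Coin $j'$ | $p_{j'}$ | $1-\beta_j$ | $\bar r_{j'}$ | $-\bar r_{j'}$ | $\kappa$ |

With the parameters chosen in the stated order, all fees are positive and all probabilities are valid. The designated box of a decision bit is its switch, and that of a chance bit is its coin. Let $x_{j'}=1$ when coin $j'$ is good.

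### A.3 Analysis

We take limits in the reverse order of the parameters. Each step uses the following observation, which is immediate from finiteness.

**Lemma 2.** *Let $\varphi_t$ be functions on a finite set $\Omega$, and let $\emptyset\ne\Omega'\subseteq\Omega$. Suppose that, for some constants $K_t$, the difference $\varphi_t-K_t$ tends to a finite limit $\varphi$ on $\Omega'$ and to $-\infty$ elsewhere. Then $\max\varphi_t-K_t\to\max_{\Omega'}\varphi$, and eventually every maximizer of $\varphi_t$ maximizes $\varphi$ on $\Omega'$.*

Fix $A\in\mathcal A$. Policies are finite decision trees, and the set of them does not depend on the parameters. No constant subtracted below depends on $A$.

**Step 1: $H\to\infty$.** Once $H$ exceeds every prize in $A$, it is optimal to stop on finding $H$. No optimal policy P-opens a clock. Restrict attention to policies with these two properties.

The profit of such a policy is the expected sum of the gains of its F-openings in $E$, minus the P-fees, plus the net payoff from $A$. As $H\to\infty$, it converges to the profit in a limit problem. There, an F-opening pays the gain $r_T$ and ends the search with probability $p$, independently of everything else.

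**Step 2: $\delta\to0$.** Consider openings that pay $p\tau$ and end the search with probability $p$. Interchanging neighbors shows that, when the indices $\tau$ are positive and distinct, the unique best schedule performs all of them in decreasing order of $\tau$. Clocks $k,\dots,m$ are therefore worth $C_k/\delta$.

Say that an *interruption* occurs the first time a P-opened switch is good. This has probability $O(\delta)$. An optimal policy continues optimally afterward. We may therefore end the process at an interruption and credit the optimal continuation value, which is $O(1/\delta)$.

Call a policy *orderly* if, absent an interruption, it opens clocks $1,\dots,m$ in order before it F-opens another box of $E$, selects $A$, or quits. As $\delta\to0$, only clock gains contribute to $\delta$ times the profit. The limit is $C_1$ for an orderly policy. For any other policy it is smaller, because with positive probability the sequence of clocks is misordered or cut short. Hence the profit minus $C_1/\delta$ tends to $-\infty$ unless the policy is orderly.

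For an orderly policy, *stage $k$* is the period during which exactly $k-1$ clocks have been opened. Suppose that switch $j$ causes an interruption in stage $k$. Apart from this switch and the remaining clocks, the boxes contribute at most $O(1)$ in expectation. Since $\tau_j<\tau_j+2<\tau_{j-1}$, the best schedule opens the switch in stage $l=\max\{j,k\}$. The continuation value is thus

$$\frac1\delta\Big[C_k+\frac{\Gamma_l}{\Gamma_k}\,p_j(\tau_j+2-C_l)\Big]+O(1).$$

The clock gains collected before an interruption, together with the term $C_k/\delta$ credited at one, have expectation exactly $C_1/\delta$. Multiply the remaining term by $\Pr[G]=\delta D_j/p_j$ and subtract the fee $D_j$. It follows that the profit of an orderly policy, minus $C_1/\delta$, converges to its profit in this problem:

- Clocks pay nothing, and each ends the search with probability $\theta$.
- P-opening switch $j$ in stage $k$ has net payoff $D_ju_j(k)/\Gamma_k$. The type is always bad, with gain $\bar r_j-D_j(\tau_j+2)$.
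- Directly F-opening switch $j$ pays $\bar r_j$.
- The coins and $A$ are unchanged.

**Step 3: $\alpha\to0$.** Draw the coin types and the outcomes in $A$ in advance. Follow the policy along the path on which no F-opening ends the search, and weight each payoff by the probability of surviving to it. The weight is $\Gamma_k$ in stage $k\le m$. In stage $m+1$ it is $\Gamma\prod(1-p_i)$, where the product is over the switches and coins already F-opened.

Multiply the profit by $\alpha$ and let $\alpha\to0$. The coin fees and the payoffs from $A$ vanish. In units of $2\Lambda\Gamma$, the remaining contributions are as follows.

- Switch $j$ contributes $w_j$ if directly F-opened, and $w_ju_j(k)/u_j(j)$ if P-opened in stage $k$.
- F-opening a P-opened switch contributes a strictly negative amount, by (1).
- F-opening coin $j'$ contributes $w_{j'}$ if it is good and $-w_{j'}$ otherwise.
- Every contribution after an F-opening of switch $m$ is multiplied by $\theta$.

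On each path the total is at most $\sum_{j\le m}w_j+\sum_{j'}w_{j'}x_{j'}$. Equality holds on all paths exactly for policies with the following properties, which we call *punctual*:

(a) Each switch $j$ is either P-opened in stage $j$ and never F-opened, or directly F-opened in stage $m+1$.

(b) Each coin is P-opened, and is F-opened exactly when it is good.

(c) If switch $m$ is F-opened, this is the last F-opening in $E$.

Every other policy falls behind by an amount of order $1/\alpha$.

For a punctual policy, let $x_j=0$ if switch $j$ is P-opened and $x_j=1$ otherwise. This bit is fixed by the end of stage $j$. By (c), the F-openings of the last stage have total weighted gain

$$\Gamma\,\frac{2\Lambda}{\alpha^2}\Big(1-\prod_{i\in\mathcal I}(1-\alpha w_ix_i)\Big)=\Gamma\Big(\frac{2\Lambda S}{\alpha}-\Lambda S^2+\Lambda\sum_{i\in\mathcal I}w_i^2x_i\Big)+O(\alpha).$$

Indeed, $\bar r_i=(2\Lambda/\alpha^2)\,\alpha w_i$, so the gains telescope in any order. The exceptional value of $p_m$ plays no role because switch $m$ comes last.

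The P-openings of the switches contribute $\Gamma\sum_{j\le m}(1-x_j)(\bar r_j-\mu_j)$. Add the two expressions and substitute $\mu_j$. Terms involving only coin bits have an expectation that does not depend on the policy. After subtracting a constant, the profit of a punctual policy therefore converges to

$$\Gamma\,\mathbb E\Big[\sum_{j\le m}\lambda_jx_j-\Lambda(S-S^*)^2\Big]-\kappa\sum_{j'}\mathbb E\,\Gamma_{k(j')}+U_\theta .\tag{2}$$

Here $k(j')$ is the stage in which coin $j'$ is P-opened. The term $U_\theta$ is the expected net payoff from $A$, with weight $\Gamma_k$ in stage $k$, except that the weight is $\theta\Gamma$ after switch $m$ is F-opened.

**Step 4: $\Lambda\to\infty$, then $\kappa\to\infty$.** Some punctual policies achieve $S=S^*$ surely and have $k(j')=j$ for every coin. Such a policy P-opens coin $j'$ at the start of stage $j$, sets $x_j=1-x_{j'}$, and evaluates the circuit in stages $n+1,\dots,m$. As $\Lambda\to\infty$, expression (2) therefore eliminates exactly the policies with $\Pr[S\ne S^*]>0$.

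Each remaining policy has $k(j')\le j$ surely. Otherwise, on some history, $x_j$ would be fixed before the coin was seen, and the equation $x_j+x_{j'}=1$ would fail with positive probability. Since $\Gamma_k$ is strictly decreasing, letting $\kappa\to\infty$ leaves exactly the policies with $k(j')=j$ surely. Their coin fees are constant.

**Step 5: $\theta\to0$.** A remaining policy learns each chance bit in its own stage, after all earlier bits have been fixed. It fixes each decision bit before learning any later chance bit. It therefore defines a strategy for $(A,\Pi)$, once we discard its actions after an F-opening of switch $m$. Conversely, every strategy arises in this way.

By Lemma 1, the nonconstant part of (2) is $\Gamma\,\mathbb E R+U_\theta$, and switch $m$ is F-opened exactly when $\chi=1$. In that case $A$ can be selected only afterward, with weight $\theta\Gamma$. As $\theta\to0$, the expression thus converges to the payoff of the strategy.

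**Conclusion.** Choose the six parameters in the stated order. Make each so extreme that Lemma 2 gives an error of at most $\varepsilon/6$ and the inclusion of maximizers, for all $A\in\mathcal A$. Summing the subtracted constants gives $C$ and proves part 1.

The inclusions show that every optimal policy defines an optimal strategy. The openings described in part 2 all take place unless there is an interruption, or a prize is found in a box other than switch $m$. This has probability at most

$$m\theta+\alpha\sum_iw_i+O(\delta)+O(1/H),$$

which the same order of choices makes smaller than $\varepsilon$. Finally, $E$ has at most $2m+n$ boxes. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

**The linear program.** Write $h$ for states of $A'$ and $s$ for states of $A$, with roots $h_0$ and $s_0$. Let $\rho(h)$ be the product of the outcome probabilities on the path to $h$. A request at $h$ is an element $a\in I(h)\cup\{\mathrm{sel}\}$.

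Suppose the user makes the requests leading to $h$. Let $\psi(h,s)$ be the probability that the responder reports $h$ while $A$ is in state $s$. If the next request is $a$, let $f(h,a,b)$ be the probability of reaching $h$ and performing inspection $b$ while serving $a$. Let $e(h,a,s)$ be the probability of reaching $h$ and finishing that request in state $s$. These nonnegative numbers satisfy

$$\begin{aligned}
&\psi(h_0,s)=\mathbf 1\{s=s_0\},\\
&\psi(h,s)+\sum_b f(h,a,b)\Pr[s\mid b]=e(h,a,s)+\sum_{b\in I(s)}f(h,a,b),\\
&e(h,a,s)=\sum_{h'\text{ outcome of }a}\psi(h',s)\qquad(a\in I(h)).
\end{aligned}\tag{3}$$

Conversely, each nonnegative solution comes from a responder. At $(h,a,s)$, choose inspection $b$ with weight $f(h,a,b)$ and finish with weight $e(h,a,s)$. On finishing an inspection request, report $h'$ with weight $\psi(h',s)$. Induction along the two trees recovers the solution.

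The responder is an emulator exactly when

$$\sum_s\psi(h,s)=\rho(h)\quad\text{for all }h.\tag{4}$$

Emulators exist, since reports can be sampled without inspecting $A$. Define

$$\ell(h,a)=\sum_bf(h,a,b)c(b)+\begin{cases}-\rho(h)c(a),&a\in I(h),\\[2pt] \rho(h)v(h)-\sum_se(h,a,s)v(s),&a=\mathrm{sel}.\end{cases}$$

The regret against a user is the sum of $\ell(h,a)$ over the requests that the user can reach. By backward induction on $A'$, the number $\Delta=\Delta(A,A')$ is the minimum of $\xi(h_0)$ subject to (3), (4), nonnegativity, and

$$\xi(h)\ge0,\qquad \xi(h)\ge\ell(h,\mathrm{sel}),\qquad \xi(h)\ge\ell(h,a)+\sum_{h'\text{ outcome of }a}\xi(h')\quad(a\in I(h)).$$

This is a linear program of polynomial size.

**Upper bound.** Let $E$ be arbitrary. Run an optimal policy for $E\cup\{A'\}$, and pass its requests concerning $A'$ to an optimal emulator. Conditional on all outcomes in $E$, drawn in advance, the policy is a user. The reports have the correct law, so the expected net payoff from $E$ is unchanged. The payoff from the replaced box falls by at most $\Delta$.

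**Lower bound.** Fix $\varepsilon>0$. There are finitely many users, and regret is affine on the polytope (3)–(4). By the minimax theorem, some distribution over users forces regret at least $\Delta$ on every emulator. Perturb it to have full support while still forcing regret $\Delta-\varepsilon$.

By Kuhn's theorem, we may assume that this user randomizes independently at each state. Let $\nu(h)>0$ be the product of its request probabilities on the path to $h$. Let $U'$ be its payoff from $A'$, and let $U(M)$ be the payoff of a responder $M$ serving it.

The function $U$ is linear in the variables of (3), and is at most $U'-\Delta+\varepsilon$ under (4). Linear programming duality gives multipliers $\eta(h)$, for $h\ne h_0$, such that every responder satisfies

$$U(M)+\sum_{h\neq h_0}\eta(h)\sum_s\psi(h,s)\ \le\ U'+\sum_{h\neq h_0}\eta(h)\rho(h)-\Delta+\varepsilon.\tag{5}$$

Define a program $\Pi$ on the tree of $A'$. At state $h$, chance draws the user's next action. If it is an inspection, Pandora names any outcome $h'$ of that inspection, earns $\eta(h')/\nu(h')$, and moves to $h'$. If it is selection, the program ends with $\chi=0$. If it is quitting, the program ends with $\chi=1$.

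With focal box $A'$, Pandora can perform each requested inspection and name its true outcome. Hence $W(A',\Pi)\ge U'+\sum_{h\ne h_0}\eta(h)\rho(h)$.

With focal box $A$, she loses nothing by postponing inspections made after a report until the next action is drawn, and omitting them if that action is quitting. She also loses nothing by selecting $A$ whenever allowed. Her strategy is then a responder, and her payoff is the left side of (5). Therefore

$$W(A',\Pi)-W(A,\Pi)\ge\Delta-\varepsilon.$$

Theorem 1 with $\mathcal A=\{A,A'\}$ gives a PSI-B2 collection $E$ such that $J(E\cup\{A'\})-J(E\cup\{A\})\ge\Delta-3\varepsilon$. ∎

### B.2 Proof of Theorem 3

For parts 3 and 4, normalize $y=0$ and apply Theorem 2. An emulator can copy, with zero regret, any user who does not begin with the forbidden opening.

**Part 3.** Answer a request for direct F-opening by P-opening the box. If $\mathbb E[V\mid T]>c^F$, F-open it and report the prize. Otherwise, report a fresh sample from the law of $V$ given $T$, and never F-open. Whatever the user then selects, the regret is at most

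$$c^P-\mathbb E\big(c^F-\mathbb E[V\mid T]\big)^+=F(y)-P(y).$$

Alternatively, sample the report without inspecting, with regret at most $F(y)$. The better of the two gives the stated upper bound. The empty collection of rivals attains it.

**Part 4.** Raising the P-fee from zero to $c^P$ lowers the regret by exactly $c^P$ against every user who begins by P-opening. The other users can be copied, and quitting at once gives regret zero. The worst-case loss is therefore $(c^*-c^P)^+$.

**Necessity in parts 1 and 2.** A rival with a sure prize $z$ and zero fees acts as an outside option $z$. Testing against it gives $F(z)\ge\max\{0,P(z)\}$ in part 1 and $P(z)\ge0$ in part 2. Testing against no rivals gives $P(y)\ge F(y)$ in part 2.

For sufficiency, we split the prize at $z$, in the manner of Kleinberg, Waggoner, and Weyl (2016). Let $E$ be capped by $z$, and put $Y=\max\{y,\min\{V,z\}\}$. Since $J(E;z)=z$,

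$$J(E;\max\{y,V\})\ge(V-z)^++J(E;Y).\tag{6}$$

**Sufficiency in part 1.** Split the profit of any policy into two terms. The first consists of the excess $(V-z)^+$ if the box is selected, minus the fees paid for the box. Conditional on the rivals' outcomes, the policy acts as a single-box policy. The first term therefore has expectation at most $\max\{0,F(z),P(z)\}=F(z)$.

The second term is a profit in the problem where the box is free to inspect and has prize $\min\{V,z\}$. Its expectation is at most $\mathbb E\,J(E;Y)$. By (6), immediate F-opening attains the sum of these bounds.

**Sufficiency in part 2.** By part 3, we may forbid direct F-opening. Call a type $t$ *high* if $\mathbb E[(V-z)^+\mid T=t]>c^F$. Again split the profit. The first term contains the P-fee and, for high types, the F-fee and the selected excess $(V-z)^+$. Its expectation is at most $\max\{0,P(z)\}=P(z)$.

The second term is a profit in the problem where screening is free, and high types can be F-opened for free with prize $\min\{V,z\}$. Let $A_t$ denote the P-opened box of type $t$. Since free information is best revealed at once, this term has expectation at most

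$$\mathbb E\big[\mathbf 1\{T\text{ high}\}\,J(E;Y)\big]+\mathbb E\big[\mathbf 1\{T\text{ not high}\}\,J(E\cup\{A_T\};y)\big].$$

By (6), Pandora attains the sum of the bounds by P-opening immediately, F-opening a high type, and continuing optimally. ∎

### B.3 Proof of Proposition 1

Write $c=c^F$ and $g=pH-c>0$. Suppose that an emulator, asked for a free screen, F-opens the box before reporting with probability $\gamma$. Against the user who screens and quits, its regret is $\gamma c$.

The user who screens, and then opens and selects a good type, earns $p(H-c)$. The emulator reports a good type with probability $p$, and it has already found $H$ with probability $\gamma p$. A good report is subsequently worth at most $H$ if the prize has been found, and at most $g<H$ otherwise. The emulator thus earns at most $-\gamma c+\gamma pH+(1-\gamma)pg$. Its worst regret is therefore at least

$$\max\big\{\gamma c,\ (1-p)\big(c+(1-\gamma)g\big)\big\}.\tag{7}$$

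This bound is attained. With probability $\gamma$, open the box and report truthfully. Otherwise, sample the reports, and open the box only when asked to select. After the first report, this emulator's expected payoff is always nonnegative. The user's is positive only if it opens and selects a good type. No user therefore causes more regret than the two above.

The first entry of (7) increases in $\gamma$ and the second decreases. They are equal at $\gamma=(1-p)H/(c+(1-p)H)$, and $c^*=\gamma c$ is the stated formula. ∎
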